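# The Size of Graphs for Alternating Path Relevance: A Sharp Bound for Function-Free Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating path relevance selects the clauses of a large knowledge base that may help to prove a theorem. Plaisted computes it by searching a graph, which is quadratic in size for first-order clauses and can be reduced by auxiliary nodes for propositional ones. We determine how much auxiliary nodes can save for function-free clauses. For $n$ literal occurrences of arity at most $c\log n/\log\log n$, with $c>0$ fixed, the smallest graph representing relevance by reachability has $n^{\min(2,\,1+c/4)+o(1)}$ edges in the worst case. The lower bound is unconditional, and an algorithm computes relevance distances within the same bound. With function symbols, almost linear size can be guaranteed by a bound on literal length exactly when that bound is $o(\log n/\log\log n)$.

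## 1 Introduction

A relevance filter is meant for very large knowledge bases, so the cost of the filter itself matters. For alternating path relevance [PY03], Plaisted [Pla19, Section 4] builds a graph with edges for all pairs of complementary unifiable literals and searches it. The number of these edges can be quadratic. In the propositional case he replaces them by linearly many, by routing them through new nodes. We ask how far this saving extends to first-order logic.

We allow any directed graph in which reachability coincides with relevance. For function-free clause sets with $n$ literal occurrences and arity at most $\ell$, we show that the number of edges needed in the worst case is

$$n\cdot\min\bigl(n,\ \ell^{\ell/4}\bigr)\cdot \ell^{\pm o(\ell)}$$

as $\ell\to\infty$, uniformly in $n$. At arity $c\log n/\log\log n$, the exponent 2 can therefore be lowered for every fixed $c<4$ and cannot be lowered for $c\ge4$. The upper bound comes with a deterministic algorithm. The lower bound holds already for unit clauses and uses no complexity hypothesis. It concerns the size of the graph, not the running time of arbitrary algorithms.

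We then allow function symbols. Relevance distances can be computed in linear time for literals of bounded length, and in time $n^{1+o(1)}$ for literals of length $o(\log n/\log\log n)$. Bounding only the number of variables per literal does not give linear size, even when the bound is two.

### 1.1 Related Work

For first-order clauses, the worst-case bound in [Pla19] is quadratic. Term indexing [RSV01] is recommended there as a practical improvement. Slivovsky and Szeider [SS12] give a linear time algorithm for closely related propositional paths, called resolution paths. We know of no earlier lower bound for relevance graphs.

A graph that represents a Boolean matrix by reachability is called a rectifier network. Nechiporuk showed that a matrix with many ones and no large all-ones submatrix needs a large network; see [JS13, CILS15] for this result and its history. We use it as Theorem 2.

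Following Katz [Kat12], Jukna and Sergeev [JS13] obtain matrices that need nearly quadratic networks although their zeros are covered by few rectangles. A cover by $\ell$ rectangles can be encoded by literals of arity $\ell$, with one argument per rectangle and no repeated variables. Such literals always admit graphs with $O(n2^\ell)$ edges (Section 3.1). At our arities this is $n^{1+o(1)}$, so that approach cannot give our lower bound.

Our literals test whether an interleaved product of permutations is the identity. Pătraşcu and Thorup [PT11] use layers of permutations in data structure lower bounds. Gowers and Viola [GV18] prove that interleaved products of elements of large sets are nearly uniform in $\mathrm{SL}(2,q)$. Shalev [Sha17] proves necessarily weaker estimates for alternating groups. We need only exclude that all products are the identity, but we need the exact exponent.

Raz and Spieker [RS95] bound all-ones rectangles for the question whether two matchings form a Hamiltonian cycle. Zhang [Zha26] recently settled the nondeterministic communication complexity of graph connectivity, also by bounding rectangles. These results concern certifying that vertices are connected, whereas unifiability requires distinct constants to be disconnected. Our proof does not use them. It borrows the alternative between many disjoint sets and a small hitting set from the proof of the sunflower lemma [ER60].

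## 2 Terminology

### 2.1 Alternating paths

Throughout, $S$ is a finite set of clauses with at most $n$ literal occurrences. The *length* of a literal is the number of symbol occurrences in its atom. A literal is *function-free* if all its arguments are variables or constants. The number of constants is not restricted. Time bounds are for a word RAM, with the symbols of $S$ numbered consecutively. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

Variables are renamed apart before any unification. Two literals are *linked* if they have opposite signs and their atoms unify. An *alternating path* of length $p$ is a sequence

$$C_1,(L_1,M_2),C_2,\dots,(L_{p-1},M_p),C_p$$

of clauses of $S$ and linked pairs, with $L_i\in C_i$, $M_{i+1}\in C_{i+1}$, and $M_i\ne L_i$ for $1<i<p$. The *relevance distance* of a clause $D$ from $U\subseteq S$ is the least length of an alternating path from a clause of $U$ to $D$. It is infinite if there is no such path.

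### 2.2 Relevance graphs

**Definition 1.** A *relevance graph* for $S$ is a directed graph with distinct nodes $\mathit{start}(C)$ and $\mathit{end}(C)$ for the clauses $C\in S$, and any number of other nodes. No edge enters a start node or leaves an end node. For distinct clauses $C$ and $D$, there is a path from $\mathit{start}(C)$ to $\mathit{end}(D)$ if and only if there is an alternating path from $C$ to $D$.

Let $\mathit{size}(S)$ be the least number of edges in a relevance graph for $S$. Let $E(n,\ell)$ be the maximum of $\mathit{size}(S)$ over function-free sets with at most $n$ literal occurrences and arity at most $\ell$.

Both graphs of [Pla19] become relevance graphs when start and end nodes are attached, at a cost of at most $2n$ edges. In particular, $\mathit{size}(S)=O(n^2)$.

## 3 Properties of relevance graphs

This section gives one tool for upper bounds and one for lower bounds. Both are known ideas adapted to Definition 1.

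### 3.1 Keys and hub nodes

**Definition 2.** A *key system* for $S$ assigns a set of keys to each literal, so that a positive and a negative literal are linked if and only if they share a key.

The propositional construction of [Pla19] uses the atom as the only key. For function-free literals without repeated variables, $2^\ell$ keys per literal suffice. A key lists the predicate, the variable positions of the positive literal, those of the negative literal, and the constants in the remaining positions.

**Theorem 1.** *If $S$ has a key system with at most $K\ge1$ keys per literal, then $\mathit{size}(S)=O(nK)$. Once the keys are numbered consecutively, the graph can be built and all relevance distances from a given $U\subseteq S$ found in time $O(nK)$.*

*Proof.* Create nodes $\mathit{in}(L)$ and $\mathit{out}(L)$ for each literal occurrence $L$, and two hubs $\kappa^+$ and $\kappa^-$ for each key $\kappa$. If $L$ has sign $\sigma$ and key $\kappa$, add edges $\mathit{out}(L)\to\kappa^\sigma$ and $\kappa^{-\sigma}\to\mathit{in}(L)$.

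For a clause $C=\{L_1,\dots,L_p\}$, add edges $\mathit{start}(C)\to\mathit{out}(L_i)$ and $\mathit{in}(L_i)\to\mathit{end}(C)$. Also create chains $u_1\to\dots\to u_p$ and $u'_p\to\dots\to u'_1$. Add edges from $u_i$ and $u'_i$ to $\mathit{out}(L_i)$, and from $\mathit{in}(L_i)$ to $u_{i+1}$ and $u'_{i-1}$ when these exist. The chains lead from $\mathit{in}(L_i)$ to $\mathit{out}(L_j)$ exactly when $i\ne j$.

For $h\ge1$, walks from $\mathit{start}(C)$ to $\mathit{end}(D)$ with $h$ visits to hubs now correspond to alternating paths of length $h+1$. Give weight 1 to edges entering hubs and weight 0 to the others. Breadth-first search for weights 0 and 1 finds the distances in linear time. ∎

### 3.2 Sets of unit clauses

**Theorem 2 (Nechiporuk).** *Let $S=A\cup B$, where $A$ consists of positive unit clauses and $B$ of negative unit clauses. Let $t,t'\ge2$, and suppose no $t'$ members of $A$ are all linked to the same $t$ members of $B$. If there are $\lambda$ linked pairs in $A\times B$, then $\mathit{size}(S)\ge\lambda/(tt')$.*

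*Proof.* A unit clause cannot be an inner clause of an alternating path. Thus two distinct clauses of $S$ are joined by an alternating path exactly when they are linked.

For a node $w$ of a relevance graph, let $A(w)$ consist of the members of $A$ whose start nodes reach $w$. Let $B(w)$ consist of the members of $B$ whose end nodes are reached from $w$. All pairs in $A(w)\times B(w)$ are linked.

For each linked pair choose a path $w_0,\dots,w_r$ representing it. Since $|A(w_0)|=1$, there is a largest $i<r$ with $|A(w_i)|<t'$. Then $|B(w_{i+1})|<t$, because either $i+1=r$ or $|A(w_{i+1})|\ge t'$. Charge the pair to the edge $w_i\to w_{i+1}$. Every pair charged to this edge lies in $A(w_i)\times B(w_{i+1})$, so the edge is charged fewer than $tt'$ times. ∎

## 4 Time Bound for Function-Free Clauses

In this section all literals are function-free with arity at most $\ell$, where $\ell\ge4$. A key will describe the positive literal on some positions and the negative literal on others. Each literal must list the possibilities for the part describing its partner. The saving comes from dividing this work evenly.

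### 4.1 Components and masks

For an atom $a$ and a set $I$ of argument positions, let $a|I$ be the tuple of arguments in $I$. A *class* of $a$ in $I$ is a maximal set of positions of $I$ holding the same argument. It is either a variable class or a constant class. A position is *idle* for $a$ if it holds a variable that occurs only once in $a$.

The *components* of atoms $a$ and $b$ in $I$ are the blocks of the finest partition of $I$ that splits no class of either atom. The tuples $a|I$ and $b|I$ unify if and only if no component holds two different constants. Indeed, a unifier gives one value to all positions of a component, and different components share no variables. For example, $P(x,x,c)$ and $P(d,y,y)$ have a single component, which holds both $c$ and $d$.

A *mask* of a tuple is obtained by replacing some of its constants, at all their occurrences, by distinct new constants called *blanks*. Variables and blanks in a mask are named after their first positions. If a tuple without blanks unifies with a mask of $a|I$, then it unifies with $a|I$: replace the blanks in the unifier by the original constants.

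### 4.2 The keys

A key consists of:

- a predicate $P$ and a division of its positions into five possibly empty sets $W_+,W_-,I_0,I_+,I_-$;
- a partition $\mathcal J$ of $I_0$, with each block labeled by $+$, by $-$, or by a constant;
- tuples $\mu_+$ and $\mu_-$ of variables, constants and blanks, indexed by $I_+$ and $I_-$.

**Definition 3.** A literal with sign $\sigma$ and atom $a$ *fits* this key if its predicate is $P$ and the following hold.

1. Every position of $W_\sigma$ is idle for $a$.
2. No variable of $a$ occurs in two of $I_0,I_+,I_-$.
3. Every class of $a$ in $I_0$ lies in a block of $\mathcal J$. In each block, $a$ has at most one distinct constant. It has none if the label is $-\sigma$, and none other than the label if the label is a constant.
4. The tuple $\mu_\sigma$ is a mask of $a|I_\sigma$, and $\mu_{-\sigma}$ unifies with $a|I_{-\sigma}$.

**Lemma 1.** *If the literals $a$ and $\neg b$ fit the same key, then they are linked.*

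*Proof.* By condition 3, every component in $I_0$ lies in a block that holds at most one distinct constant. So the atoms unify on $I_0$. By condition 4, they unify on $I_+$ and on $I_-$. By condition 2, these three unifiers can be combined. Each remaining position contributes an equation with, on one side, a variable that occurs in no other equation. Adding such equations preserves solvability. ∎

### 4.3 Counting the keys

**Lemma 2.** *There is a procedure, running in time polynomial in $\ell$, that computes a key from a literal and a bit string and has the following property. Any two linked literals fit a common key that the procedure computes from each of them, given suitable strings of length*

$$\tfrac14\,\ell\log\ell+O(\ell\log\log\ell).$$

*Proof.* Let $a$ and $\neg b$ be linked. We first choose the key and then describe the strings.

Let $W_+$ be the set of idle positions of $a$, and let $W_-$ be the set of idle positions of $b$ outside $W_+$. Let $I$ be the set of remaining positions. Each component $J$ in $I$ contains at most one constant class of each atom. Let $v_+(J)$ and $v_-(J)$ be the numbers of variable classes of $a$ and of $b$ in $J$.

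Define $w(J)$ as $|J|$ plus the number of positions outside $I$ at which one of the atoms has a variable that it also has in $J$. A position outside $I$ is counted for at most one component, since it is idle for one of the atoms. A variable occurring in $J$ occurs at least twice in its atom, and all its positions are counted in $w(J)$. Hence

$$\sum_J w(J)\le\ell,\qquad v_\pm(J)\le w(J)/2. \tag{1}$$

Call $J$ *large* if $|J|>\sqrt\ell$, and *small* otherwise. Let $w_0$ and $w_1$ be the sums of $w(J)$ over the large and the small components, respectively.

Let $\mathcal J$ consist of the large components, and let $I_0$ be their union. If both atoms have a constant in a block, it is the same constant, and it is the label. Otherwise the label is $-$ if $b$ has a constant there, and $+$ if not.

For a small component put

$$\gamma_+(J)=v_+(J)\log\frac{\ell}{|J|}+\bigl(|J|-v_-(J)\bigr)\log|J|,$$

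and define $\gamma_-(J)$ with the signs exchanged. Both lie between $0$ and $|J|\log\ell$. Since $\ell/|J|^2\ge1$ and $|J|\le w(J)$, it follows from (1) that

$$\gamma_+(J)+\gamma_-(J)=\bigl(v_+(J)+v_-(J)\bigr)\log\frac{\ell}{|J|^2}+2|J|\log|J|\le w(J)\log\ell .$$

Independently place each small component in $I_-$ with probability $\gamma_-/(\gamma_++\gamma_-)$, and otherwise in $I_+$. If the denominator is zero, place it arbitrarily. Consider the two sums

$$\sum_{J\subseteq I_-}\gamma_+(J)\qquad\text{and}\qquad\sum_{J\subseteq I_+}\gamma_-(J). \tag{2}$$

Since $\gamma_+\gamma_-/(\gamma_++\gamma_-)\le(\gamma_++\gamma_-)/4$, each has mean at most $\frac14w_1\log\ell$. Each has variance at most $\frac14\ell^{3/2}\log^2\ell$. By Chebyshev's inequality, each exceeds its mean by $\ell^{3/4}\log\ell$ with probability at most $1/4$. We can therefore fix a placement for which both sums are at most $\frac14w_1\log\ell+O(\ell)$.

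Let $\mu_+$ be the mask of $a|I_+$ that retains a constant exactly when $b$ has it in the same component. Define $\mu_-$ symmetrically. Masking leaves the classes unchanged, and a blank appears only in a component where the other atom has no constant. So condition 4 holds for both literals. Conditions 1–3 hold by construction.

The string for $a$ has five parts. The string for $\neg b$ is symmetric.

(a) For each position, say which of the five sets contains it. For a position in a component $J$, also give its *level* $\lceil\log|J|\rceil$. This takes $O(\ell\log\log\ell)$ bits. The procedure now knows the classes of $a$ in $I$.

(b) Number the large components, of which there are fewer than $\sqrt\ell$. For each class of $a$ in $I_0$, give the number of its component. By (1) there are at most $w_0/2+\sqrt\ell$ such classes, so this takes $\frac14w_0\log\ell+O(\ell)$ bits. Two more bits per block determine the labels, since a constant label can be read from $a$.

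(c) One bit for each constant class of $a$ in $I_+$ determines $\mu_+$.

(d) Describe the components in $I_-$, numbering those of each level separately. At level $j$ there are at most $\ell/2^{j-1}$ of them, which is at most $2\ell/|J|$ for each $J$ of that level. List first those containing a constant class of $a$, in the order of the first positions of these classes. The constant classes then need no bits. Each variable class of $a$ in $J$ needs at most $\log(\ell/|J|)+2$ bits for the number of $J$.

(e) Mark the first position of every class of $b$ in $I_-$, and say whether $\mu_-$ has a variable, a blank, or a retained constant there. This takes $O(\ell)$ bits. A retained constant can be read from $a$ in the same component. At most $|J|-v_-(J)$ positions of a component $J\subseteq I_-$ are unmarked. For each, give the rank within $J$ of the first position of its class of $b$, using at most $\log|J|+1$ bits. This determines $\mu_-$.

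The width of every field is known by the time it is read. Parts (d) and (e) together take at most the first sum in (2), plus $O(\ell)$ bits. The total is at most $\frac14(w_0+w_1)\log\ell+O(\ell\log\log\ell)$, and $w_0+w_1\le\ell$. Pad the strings to a common length. ∎

**Theorem 3.** *Let $S$ be function-free with arity at most $\ell$, where $\ell\ge4$. A relevance graph for $S$ can be built, and all relevance distances from a given subset computed, in deterministic time*

$$n\cdot\ell^{\ell/4}\cdot2^{O(\ell\log\log\ell)}.$$

*The same bound holds for $\mathit{size}(S)$.*

*Proof.* For each literal, run the procedure of Lemma 2 on all strings of the stated length, discarding malformed strings. Keep the resulting keys that the literal fits. By Lemmas 1 and 2, this is a key system. Each key can be written canonically in $O(\ell)$ words, so radix sorting numbers the keys within the stated time. Apply Theorem 1. ∎

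The random placement in Lemma 2 only shows that a suitable key exists. The algorithm tries all strings and makes no random choices.

## 5 Limitations of Graph-Based Methods

We now show that the constant $1/4$ cannot be improved. Fix integers $k\ge2$ and $m>k$, and put

$$s=k^{k+1},\qquad t=3sk^2,\qquad t'=(k+1)t,\qquad Q=m^{km/2+m}(t+1)^{km}.$$

### 5.1 Literals from permutations

Let $X$ be the set of $k$-tuples of permutations of $[m]$, so that $|X|=(m!)^k$. Take a predicate with $2km$ positions, named $(i,u)$ and $(i,u)'$ for $i\in[k]$ and $u\in[m]$.

For $a=(\alpha_1,\dots,\alpha_k)\in X$, form a positive literal with the variable $x_{i,u}$ at positions $(i,u)$ and $(i,\alpha_i(u))'$.

For $b=(\beta_1,\dots,\beta_k)\in X$, form a negative literal as follows. For $i<k$, put the variable $y_{i,u}$ at positions $(i,u)'$ and $(i+1,\beta_i(u))$. Put the constant $c_u$ at $(1,u)$, and the constant $c_{\beta_k(u)}$ at $(k,u)'$. We identify $a$ and $b$ with their literals.

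Starting from $u_1\in[m]$, define $u_{i+1}=\beta_i(\alpha_i(u_i))$ for $i\in[k]$. The two atoms have one component for each choice of $u_1$, and its constants are $c_{u_1}$ and $c_{u_{k+1}}$. Therefore

$$a\text{ and }b\text{ are linked}\iff \beta_k\alpha_k\cdots\beta_1\alpha_1=\mathrm{id}. \tag{3}$$

Call $(i,u)\in[k]\times[m]$ a *cell* in *layer* $i$. The cells $(1,u_1),\dots,(k,u_k)$ form the *thread* of $(a,b)$ with *origin* $u_1$. The $m$ threads partition the cells. The *tail* at a cell is the set of cells of its thread in later layers.

### 5.2 A counting argument

Suppose $a$ is linked to $t$ different tuples $b$. At each cell, either their tails meet a small common set, or many of the tails are disjoint. The first case saves about $\log m$ bits in describing each $b$. The second saves about $\log m$ bits in describing $a$. One of the two cases occurs at half of the cells or more.

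**Lemma 3.** *There is a family $\mathcal F$ of at most $m^{km+2sk^2m}$ subsets of $X$, each of size at most $Q$, with the following property. If a set $B_0\subseteq X$ of size $t$ is contained in no member of $\mathcal F$, then at most $Q$ tuples $a$ are linked to every $b\in B_0$.*

*Proof.* Let $a\in X$. Let $T$ assign to each cell $z$ a set $T(z)$ of at most $sk$ cells in later layers, with $T(z)$ empty for at most $km/2$ cells. Define $F(a,T)$ to be the set of $b$ linked to $a$ such that the thread of $(a,b)$ through $z$ meets $T(z)$ whenever $T(z)$ is nonempty. Let $\mathcal F$ consist of all these sets. As $km+1\le m^2$, their number is at most

$$m^{km}(km+1)^{sk\cdot km}\le m^{km+2sk^2m}.$$

To bound $|F(a,T)|$, describe a member $b$ as follows. If $T(z)$ is empty, give the origin of the thread through $z$. Otherwise, give a member of $T(z)$ on that thread. Working from the last layer to the first recovers the origin for every cell, and hence all the threads. Given $a$, the threads determine $b$, by $u_{i+1}=\beta_i(\alpha_i(u_i))$ and $u_{k+1}=u_1$. Thus

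$$|F(a,T)|\le m^{km/2}(sk)^{km}\le Q.$$

Now let $B_0$ be as in the statement, and let $a$ be linked to all its members. Each $b\in B_0$ gives a tail at each cell. Call a cell *open* if $s$ different members of $B_0$ give pairwise disjoint tails there. Cells in layer $k$ are open, because their tails are empty.

At a cell $z$ that is not open, take a maximal collection of pairwise disjoint tails, and let $T(z)$ be its union. This set is nonempty, has fewer than $sk$ cells, and meets every tail at $z$. Put $T(z)=\emptyset$ at open cells. If at most $km/2$ cells were open, we would have $B_0\subseteq F(a,T)\in\mathcal F$. So more than $km/2$ cells are open.

Choose a set $R$ by including each cell independently with probability $1/k$. Call a cell *forced* if it is outside $R$ and one of its tails is contained in $R$. An open cell fails to be forced with probability at most

$$\frac1k+(1-k^{-k})^s\le\frac1k+e^{-k}\le\frac2k.$$

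We can therefore fix $R$ so that at least $km/2-m$ cells are forced.

Make a record of $a$. For each forced cell, name a member of $B_0$ whose tail there lies in $R$. Mark each other cell $(i,u)$ as unforced, and write down $\alpha_i(u)$. There are at most $(t+1)^{km}m^{km/2+m}=Q$ such records. It remains to show that, given $B_0$, the record determines $a$.

We recover $\alpha_1,\dots,\alpha_k$ in order. Let $(i,u)$ be forced, let $b$ be the tuple named for it, and let $(j,u_j)$, $j\in[k]$, be its thread for $(a,b)$. Since $\alpha_1,\dots,\alpha_{i-1}$ are known, we can trace back from $u_i=u$ to $u_1$. By (3), this also gives $u_{k+1}$.

For $j=k,k-1,\dots,i+1$, we have $\alpha_j(u_j)=\beta_j^{-1}(u_{j+1})$. The cell $(j,u_j)$ lies in $R$, so it is unforced. It is the only unforced cell in layer $j$ with this recorded value, because $\alpha_j$ is injective. This determines $u_j$. Finally, $\alpha_i(u)=\beta_i^{-1}(u_{i+1})$. ∎

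### 5.3 Choosing the clauses

**Lemma 4.** *Let $p$ be an integer with $1\le p\le |X|/(Qm^m)$. There are sets $A,B\subseteq X$ of size $p$ with at least $p^2/(2\,m!)$ linked pairs in $A\times B$, such that no $t'$ members of $A$ are all linked to the same $t$ members of $B$.*

*Proof.* Choose $A$ and $B$ independently and uniformly among the subsets of size $p$. A fixed set of size at most $Q$ contains $j$ or more members of $A$ with probability at most $(Qp/|X|)^j\le m^{-mj}$. The same holds for $B$.

We exclude two events. The first is that some member of $\mathcal F$ contains $t$ members of $B$. Its probability is at most

$$m^{km+2sk^2m-mt}=m^{m(k-sk^2)}\le m^{-2m}.$$

The second is that $t'$ members of $A$ are linked to all of some $t$-element set $B_0\subseteq X$ contained in no member of $\mathcal F$. There are at most $m^{kmt}$ choices of $B_0$. By Lemma 3, the probability is at most

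$$m^{kmt-mt'}=m^{-mt}\le m^{-2m}.$$

If neither event occurs, the last requirement of the lemma holds.

Equation (3) determines $\beta_k$ from the other permutations. So the fraction of linked pairs in $A\times B$ has mean $1/m!$. Since this fraction is at most 1, it is at least $1/(2\,m!)$ with probability at least $1/(2\,m!)$. This probability exceeds $2m^{-2m}$, so some choice meets both requirements. ∎

### 5.4 The exact exponent

Put $\delta(\ell)=\ell\sqrt{\log\ell}\,\log\log\ell$, which is $o(\ell\log\ell)$.

**Theorem 4.** *For all sufficiently large $\ell$ and all $n\ge2$,*

$$E(n,\ell)=n\cdot\min\bigl(n,\ell^{\ell/4}\bigr)\cdot2^{\pm O(\delta(\ell))},$$

*with absolute implied constants. The lower bound is attained by sets of unit clauses.*

*Proof.* The upper bound follows from Theorem 3 and the bound $O(n^2)$.

For the lower bound, take $k=\lfloor\sqrt{\log\ell}\rfloor$ and $m=\lfloor\ell/(2k)\rfloor$, so the arity $2km$ is at most $\ell$. Both $\log(t+1)$ and $\log t'$ are $O(k\log k)$, and $m\log m=O(\ell\sqrt{\log\ell})$. Using $m!\ge(m/e)^m$, we obtain

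$$\log\frac{|X|}{Qm^m}\ \ge\ \frac{km}{2}\log m-2m\log m-km\log\bigl(e(t+1)\bigr)\ =\ \frac{\ell}{4}\log\ell-O(\delta(\ell)).$$

Let $p$ be the smaller of $\lfloor n/2\rfloor$ and $\lfloor|X|/(Qm^m)\rfloor$. Then $p\ge1$, and $p\ge\min(n,\ell^{\ell/4})\,2^{-O(\delta(\ell))}$.

Take $A$ and $B$ from Lemma 4, regarded as positive and negative unit clauses. Let $S$ consist of $\lfloor n/(2p)\rfloor\ge n/(4p)$ copies of these clauses, with a different predicate for each copy. There are no links between copies, so Theorem 2 applies to all of $S$ and gives

$$\mathit{size}(S)\ge\frac{n}{4p}\cdot\frac{p^2}{2\,m!\,tt'}=\frac{np}{8\,m!\,tt'}.$$

The denominator is $2^{O(\delta(\ell))}$. ∎

**Corollary 1.** *Fix $c>0$. If $\ell=(c+o(1))\log n/\log\log n$, then*

$$E(n,\ell)=n^{\min(2,\,1+c/4)+o(1)}.$$

*Proof.* Here $\ell\log\ell=(c+o(1))\log n$ and $\delta(\ell)=o(\log n)$. ∎

Relevance distances can be computed within the same bound, by Theorem 3 when $c<4$ and by the method of [Pla19] otherwise. At these arities each literal takes only $n^{o(1)}$ characters to write. The exponent is thus unchanged if the input is measured in characters, as it is in [Pla19].

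## 6 Extensions to function symbols

### 6.1 Short literals

For general terms we group literals by shape, a familiar device in term indexing.

**Theorem 5.** *If every literal of $S$ has length at most $\ell$, where $\ell\ge2$, then a relevance graph can be built, and all relevance distances from a given subset computed, in time $n\,\ell^{O(\ell)}$.*

*Proof.* The *shape* of an atom is obtained by replacing each nonvariable symbol by its arity and numbering the variables by first occurrence. There are at most $(2\ell+1)^\ell$ shapes.

Fix a shape for the positive literal and one for the negative literal. Take the least equivalence relation on the nodes of the two trees that relates

- the two roots,
- occurrences of the same variable within a tree, and
- corresponding children of related nonvariable nodes of equal arity.

By the standard criterion for unification [PW78], atoms of these shapes unify if and only if related nonvariable nodes carry the same symbol and the child relation induces no cycle on the equivalence classes. The second condition depends only on the shapes.

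A literal receives at most one key for each possible shape of its partner. It receives none if there is a cycle, or if two of its own related nonvariable nodes carry different symbols. Otherwise, the key consists of the pair of shapes and the literal's symbols on those classes that contain nonvariable nodes from both trees. By the criterion, this is a key system. Sort the keys and apply Theorem 1. ∎

**Corollary 2.** *Consider all clause sets with at most $n$ literal occurrences, each of length at most $\ell(n)$. The maximum of $\mathit{size}(S)$ is at most $n^{1+o(1)}$ if and only if $\ell(n)=o(\log n/\log\log n)$.*

*Proof.* Sufficiency follows from Theorem 5. If the condition fails, there is a $c>0$ such that function-free literals of arity $\lfloor c\log n/\log\log n\rfloor$ are allowed for infinitely many $n$. Apply Corollary 1. ∎

### 6.2 Literals with two variables

The literals of Section 5 have many variables. The next example, an incidence construction in an integer grid, shows that two variables and one unary function symbol already exclude graphs within a polylogarithmic factor of the input length.

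**Theorem 6.** *There are arbitrarily large sets $S$ of unit clauses, with one constant, one unary function symbol and at most two distinct variables per literal, such that*

$$\mathit{size}(S)\ge N\cdot2^{(1/2-o(1))\sqrt{\log N}},$$

*where $N$ is the total length of the literals.*

*Proof.* Let $d$ be even, let $q=2^{d/2}$, and let $V=\{0,\dots,q-1\}^{2d}$. For each $u\in V$, include the clause $\neg P(f^{u_1}(c),\dots,f^{u_{2d}}(c))$.

For each nonempty $Y\subseteq[d]$, put $Y'=\{i+d:i\in Y\}$. Include a positive unit clause with predicate $P$ for each such $Y$ and each $v\in V$ that has minimum 0 on both $Y$ and $Y'$. Its $i$th argument is $f^{v_i}(x)$ for $i\in Y$, is $f^{v_i}(y)$ for $i\in Y'$, and is $f^{v_i}(c)$ otherwise.

This clause is linked to the clause for $u$ exactly when $u-v$ is a nonnegative integer combination of the indicator vectors of $Y$ and $Y'$. So each $u$ is linked to exactly one positive clause for each $Y$, and there are $q^{2d}(q^2-1)$ links. If distinct $u$ and $u'$ are linked to the same positive clause, then $u-u'$ determines $Y$, and hence that clause. Theorem 2 with $t=t'=2$ gives

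$$\mathit{size}(S)\ge q^{2d}(q^2-1)/4.$$

For each $Y$ there are at most $d^2q^{2d-2}$ positive clauses, and every literal has length at most $2dq+1$. Therefore $2^{d^2}=q^{2d}\le N=O(d^3q^{2d+1})$. It follows that $\mathit{size}(S)=\Omega(Nq/d^3)$ and $d=(1+o(1))\sqrt{\log N}$. ∎

## 7 Discussion

For function-free clauses, the worst-case size of a relevance graph has been determined up to a factor $\ell^{o(\ell)}$. At arity $c\log n/\log\log n$, its exponent rises linearly from 1 to 2 as $c$ goes from 0 to 4. One layer of hub nodes between linked literals attains this exponent, and no other arrangement of auxiliary nodes improves it. The factors hidden in Theorem 3 are large, so we make no claim that it competes with term indexing in practice.

Three questions remain open. With function symbols, we have found the order of the threshold for literal length but not the exact exponent. For a fixed number of variables per literal and unrestricted length, we do not know whether $N\,2^{O(\sqrt{\log N})}$ edges always suffice. Finally, our lower bounds apply to graphs that represent relevance for all pairs of clauses. They leave open whether an algorithm of another kind can do better for a single set of support.
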